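# Accelerated Decentralized Methods and Lower Bounds for Nonconvex-PL Minimax Problems with Few Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) condition is the usual substitute for strong concavity in minimax optimization. In unrestricted dimension it rules out acceleration: deterministic methods need $\Omega(\kappa\epsilon^{-2})$ oracle calls, where $\kappa$ is the condition number. We study problems with a fixed number $p$ of dual variables, any number of primal variables, and exact function values and gradients. For $p=2$ and a fixed network, we prove that the complexity is $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$, for both deterministic and randomized methods. For $p=3$, we give a randomized method with $\tilde O(\kappa^{3/4}\epsilon^{-2})$ calls. For every fixed $p\ge2$, batches of $\tilde\Theta(\kappa^{(p-1)/2})$ calls are necessary and sufficient to finish in $\tilde O(\epsilon^{-2})$ adaptive steps. With such batches, the number of communication rounds depends only polylogarithmically on $\kappa$. Finally, acceleration needs either function values or randomness. With gradients alone and $p=2$, a randomized method uses $\tilde O(\kappa^{2/3}\epsilon^{-2})$ calls, while deterministic methods need $\Omega(\kappa)$ calls even at a constant accuracy.

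## 1 Introduction

Many robust and adversarial learning tasks are minimax problems whose data are spread over a network. We consider

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^p}\ f(x,y)\equiv\frac1m\sum_{i=1}^m f^i(x,y),\tag{1}$$

where client $i$ holds an $L$-smooth function $f^i$. The average $f$ may be nonconvex in $x$ and nonconcave in $y$, but it satisfies the $\mu$-PL condition in $y$. The goal is a point with $\|\nabla F(x)\|\le\epsilon$, where $F(x)=\max_yf(x,y)$. We write $\kappa=L/\mu$ and $N_\epsilon=L\Delta/\epsilon^2$, where $\Delta$ bounds the initial gaps.

Huang and Chen [11] proposed the decentralized method DM-GDA for the stochastic version of (1). Their analysis focuses on the dependence on $\epsilon$. The price of giving up concavity shows up in the dependence on $\kappa$. With exact oracles, strongly concave problems have complexity $\tilde\Theta(\sqrt\kappa N_\epsilon)$ [20]. Under PL, $O(\kappa N_\epsilon)$ calls suffice [18], and Pan and Li [15] proved that deterministic methods cannot do better.

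That lower bound places no restriction on the dual dimension. For a concave dual of fixed dimension, cutting-plane methods make the dependence on $\kappa$ logarithmic. This leads to two questions. Does the cost of nonconcavity also vanish when a large model faces an adversary with few parameters? If it does not, is acceleration possible?

**Table 1.** Oracle calls for Problem (1) on a fixed network, with exact oracles and logarithmic factors omitted. Entries without a citation are proved here.

| Dual dimension | Oracle | Algorithms | Upper bound | Lower bound |
|---|---|---|---|---|
| unrestricted | values and gradients | deterministic | $\kappa N_\epsilon$ [18] | $\kappa N_\epsilon$ [15] |
| $1$ | values and gradients | deterministic or randomized | $N_\epsilon$ | $N_\epsilon$ [6] |
| $2$ | values and gradients | deterministic or randomized | $\sqrt\kappa N_\epsilon$ | $\sqrt\kappa N_\epsilon$ |
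| $3$ | values and gradients | randomized | $\kappa^{3/4}N_\epsilon$ | $\sqrt\kappa N_\epsilon$ |
| $2$ | gradients | randomized | $\kappa^{2/3}N_\epsilon$ | $\sqrt\kappa N_\epsilon$ |
| $\ge2$ | gradients | deterministic | $\kappa N_\epsilon$ [18] | $\kappa+\sqrt\kappa N_\epsilon$ |

Our contributions, all for exact oracles, are as follows.

1. We break the $\kappa N_\epsilon$ barrier for $p\le3$. For $p=3$, flow trapping gives no gain over gradient ascent, and we introduce a multiscale method that combines sampling with best-first search.
2. We prove a lower bound for all randomized methods, every $p\ge2$ and every batch size. Up to logarithms and for a fixed network, it settles the case $p=2$. For each fixed $p$, it also identifies the batch size that removes the polynomial dependence on $\kappa$ from the number of adaptive steps.
3. We show that deterministic methods using only gradients need $\Omega(\kappa)$ calls with one primal and two dual variables. This separates them polynomially from randomized gradient methods.

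## 2 Related Works

### 2.1 PL and Decentralized Minimax Optimization

Nonconvex-PL problems were studied in [14, 18, 7], and decentralized minimax methods in [17, 11]. Our outer loop regularizes the primal variable and exchanges minimization with maximization. This idea is from [18, 7].

For PL minimization in unrestricted dimension, Yue, Fang and Lin [19] proved that linear dependence on $\kappa$ is necessary for deterministic methods. Bai, Liu and Luo [3] obtained a decentralized counterpart. Lu and De Sa [13] gave communication lower bounds for nonconvex minimization. Zhang, Wu and Yang [21] recently asked whether their stochastic minimax lower bounds persist in low dimension.

### 2.2 Nonconvex Optimization in Fixed Dimension

Vavasis [16] and Bubeck and Mikulincer [5] studied stationary points in fixed dimension. Hollender and Zampetakis [10] gave a parallel flow-trapping method with $O(\epsilon^{-(p-1)})$ queries on $\mathbb R^p$, $p\ge2$. Our routine Trap is a variant of their method that tolerates inexact values. Adaptivity in this setting is studied in [22].

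Our routine Climb builds on Aldous's idea of sampling before local search [1], which Vavasis also used. The new step is to search many grids, each with mesh proportional to the square root of the required gain.

The first lower bound combines hidden valleys [9, 16], unpredictable paths [4, 5] and zero-chains [6, 2]. Its main difficulty is to rebuild a fresh valley in the same few coordinates at every primal stage, while preserving PL globally. The second lower bound is inspired by the one-dimensional resisting oracle of Chewi, Bubeck and Salim [8]. Their construction does not apply to PL functions, for which bisection works in one dimension.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, and $a_+=\max\{a,0\}$. The positive constants $c,C$ may depend on $p$ and may change between lines. The notation $\tilde O$ also hides powers of $\log\kappa$, $\log N_\epsilon$ and $\log(1/\delta)$, where $\delta$ is a failure probability. For a function $\psi$ to be maximized, the *gap* of $y$ is $\sup\psi-\psi(y)$.

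### 3.2 Assumptions

**Assumption 1.** The network is undirected and connected, with diameter at most $D$, where $D\ge1$. In one round, neighbors exchange real vectors.

**Assumption 2.** Each $\nabla f^i$ is $L$-Lipschitz in $(x,y)$.

**Assumption 3.** For every $x$, the maximum $F(x)$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(F(x)-f(x,y))$ for all $y$. Here $0<\mu\le L$.

**Assumption 4.** $F(0)-\inf F\le\Delta$ and $F(0)-f(0,0)\le\Delta$.

A *call* returns the value and gradient of one $f^i$ at one point. A *gradient-only* call omits the value. A *step* is a batch of calls chosen before any of their answers is seen. Exact averages are computed on a spanning tree in $2D$ rounds, and the root makes all random choices.

### 3.3 Useful Lemmas

**Lemma 1** ([12, 14]). *Under Assumptions 2–3, let $y^*$ be a maximizer of $f(x,\cdot)$ nearest to $y$. Then*

$$\mu\|y-y^*\|\le\|\nabla_yf(x,y)\|,\qquad \tfrac\mu2\|y-y^*\|^2\le F(x)-f(x,y),\qquad\nabla F(x)=\nabla_xf(x,y^*).$$

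*The function $F$ is $2\kappa L$-smooth.*

Fix a center $\bar x$ and define

$$\psi(y)=\min_x\{f(x,y)+L\|x-\bar x\|^2\},\qquad\Phi(x)=F(x)+L\|x-\bar x\|^2.\tag{2}$$

Let $x(y)$ be the minimizer. The function in braces is $L$-strongly convex in $x$, and hence so is $\Phi$.

**Lemma 2.** *Under Assumptions 2–3, $\psi$ is $2L$-smooth and $\mu$-PL, and $\|\nabla\Phi(x(y))\|\le\kappa\|\nabla\psi(y)\|$.*

*Proof.* Strong convexity makes $x(\cdot)$ $1$-Lipschitz. So $\nabla\psi(y)=\nabla_yf(x(y),y)$ is $2L$-Lipschitz. Assumption 3 and weak duality give

$$\|\nabla\psi(y)\|^2\ge2\mu\big(\Phi(x(y))-\psi(y)\big)\ge2\mu(\sup\psi-\psi(y)).$$

Finally, $\nabla\Phi(x(y))=\nabla F(x(y))-\nabla_xf(x(y),y)$, and Lemma 1 bounds this difference. ∎

## 4 Decentralized Nonconvex-PL Minimax Optimization

Algorithm 1 reduces Problem (1) to PL maximization in $\mathbb R^p$. To evaluate $\psi$ or $\nabla\psi$ at $y$, the clients run gradient descent on the inner problem in (2), starting from $\bar x$ with step size $1/(3L)$. All evaluations in a batch share their communication rounds.

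**Algorithm 1 (Proximal dual search).** Start with $(\bar x,y)=(0,0)$ and repeat:

1. Define $\psi$ by (2) and set $H=7\kappa\Delta$.
2. While $H>\epsilon^2/(1600\kappa^2L)$, replace $y$ by $\mathrm{Trap}(y,H)$ or $\mathrm{Climb}(y,H)$, and halve $H$.
3. Compute $x^+$ with $\|x^+-x(y)\|\le\epsilon/(80\kappa L)$.
4. If $\|x^+-\bar x\|\le\epsilon/(4L)$, or more than $20N_\epsilon$ iterations have been made, output $x^+$. Otherwise set $\bar x=x^+$.

The first routine shrinks a box while probing only the walls of its subcubes.

**Algorithm 2: $\mathrm{Trap}(y_0,H)$.** Let $J$ be the least positive integer with $2^J\ge288p(J+1)\kappa$. Set

$$g=\tfrac12\sqrt{\mu H},\quad\delta_k=2^{1-k}H,\quad r_k=\frac{6\sqrt p(J+1)\delta_k}{g},\quad M=\lceil34p(J+1)\sqrt\kappa\rceil .$$

Let $\mathcal B_0=y_0+[-r_0,r_0]^p$ and $\psi_k(y)=\psi(y)-\sum_{j=0}^k\delta_j\|y-y_j\|^2/r_j^2$. For $k=1,\dots,J$:

1. Cut $\mathcal B_{k-1}$ into cubes of side $r_k$. Put a grid of mesh $r_k/M$ on their facets.
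2. Estimate $\psi_{k-1}$ on this grid and at $y_{k-1}$, with error at most $\delta_k/8$.
3. If the best grid estimate exceeds the estimate at $y_{k-1}$ by more than $\delta_k/4$, let $y_k$ be that grid point. Otherwise let $y_k=y_{k-1}$.
4. Choose a cube containing $y_k$. Let $\mathcal B_k$ be the union of the cubes of $\mathcal B_{k-1}$ that meet it.

Return $y_J$.

The second routine samples from coarse scales to fine ones, and then searches from fine scales to coarse ones. Sampling leaves few better grid points at each scale. The gain at the next finer scale pays for the rounding error, so the search visits only those few points.

**Algorithm 3: $\mathrm{Climb}(y_0,H)$.** Set $g=\sqrt{\mu H/2}$, $a_k=4^{-k}H$ and $w_k=\sqrt{a_k/(32pL)}$. Let $J$ be the least integer with $a_{J+1}\le g^2/(64pL)$. Define

$$P(v)=\frac{g}{2(J+1)}\Big(\sqrt{\|v\|^2+\tfrac{g^2}{4L^2}}-\tfrac{g}{2L}\Big),\qquad\phi_0=\psi,\qquad\phi_{k+1}=\phi_k-P(\cdot-y_k).$$

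Let $\mathcal L_k=y_k+w_k\mathbb Z^p$ and $V_k=\{v\in\mathcal L_k:P(v-y_k)\le2a_k\}$. The size of $V_k$ does not depend on $y_k$. Set $M=\lceil(\max_{k\le J}|V_k|\ln\frac{J+1}\delta)^{1/2}\rceil$. Below, "best" refers to estimates with error at most $e=a_{J+1}/64$.

1. For $k=0,\dots,J$, draw $M$ independent uniform points of $V_k$. Let $y_{k+1}$ be the best for $\phi_{k+1}$ among these points and $y_k$.
2. Let $z_{J+1}$ be the best for $\phi_{J+1}$ among the $2p$ points obtained by changing one coordinate of $y_{J+1}$ by $\pm g/(8\sqrt pL)$.
3. For $k=J,\dots,0$:
   - Evaluate the vertices of a cell of $\mathcal L_k$ containing $z_{k+1}$.
   - Repeat $M$ times: among the unexpanded points evaluated in this search, take the best for $\phi_{k+1}$ and *expand* it. This means evaluating all points of $\mathcal L_k$ within $\ell_\infty$-distance $2w_k$ of it.
   - Let $z_k$ be the best point of this search for $\phi_k$.

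Return the best evaluated point for $\psi$.

## 5 Convergence Analysis

The proofs of the lemmas and theorems in this section are in the Appendix.

### 5.1 Upper Bounds

In the next two lemmas, $\psi:\mathbb R^p\to\mathbb R$ is any $2L$-smooth $\mu$-PL function, and $y_0$ has gap at most $H$.

**Lemma 3.** *Trap returns a point of gap at most $H/2$, using $O(\log 2\kappa)$ batches of $\tilde O(\kappa^{(p-1)/2})$ values. If $p=2$, each batch can be replaced by $\tilde O(\kappa^{2/3})$ gradients at random points, with total failure probability at most $\delta$.*

**Lemma 4.** *With probability at least $1-\delta$, Climb returns a point of gap at most $H/2$. It uses $\tilde O(\kappa^{p/4})$ values.*

**Theorem 1.** *Fix $p$. Let Assumptions 1–4 hold and $N_\epsilon\ge1$. Algorithm 1 finds $x$ with $\|\nabla F(x)\|\le\epsilon$ at the following costs, independently of $d$.*

*(a) With Trap, it is deterministic and uses $\tilde O(N_\epsilon)$ steps of $\tilde O(\kappa^{(p-1)/2})$ calls per client, and $\tilde O(DN_\epsilon)$ rounds.*

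*(b) With Climb, it succeeds with probability at least $1-\delta$, using $\tilde O(\kappa^{p/4}N_\epsilon)$ calls per client and $\tilde O(D\kappa^{p/4}N_\epsilon)$ rounds.*

*(c) If $p=2$, the gradient version of Trap succeeds with probability at least $1-\delta$, using $\tilde O(\kappa^{2/3}N_\epsilon)$ gradient-only calls per client and $\tilde O(DN_\epsilon)$ rounds.*

### 5.2 Lower Bounds

Both lower bounds use identical clients and allow unlimited communication.

**Theorem 2.** *Let $p\ge2$, $B\ge1$ and $\kappa,N_\epsilon\ge C$, and let $d$ be sufficiently large in terms of these parameters. Consider any randomized algorithm that makes at most $B$ calls per step over the whole network and takes at most*

$$c\left(1+\frac{\sqrt\kappa}{B^{1/(p-1)}\log^3\kappa}\right)N_\epsilon$$

*steps. On some instance satisfying Assumptions 2–4, its output has $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $3/4$.*

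**Theorem 3.** *Let $d=1$, $p\ge2$ and $\kappa,N_\epsilon\ge C$. Every deterministic algorithm making at most $c\kappa$ gradient-only calls has $\|\nabla F(\hat x)\|>\epsilon$ on some instance satisfying Assumptions 2–4.*

**Remark 1.** Fix $m$. A batch can be split over several steps. So for $p=2$, Theorems 1(a) and 2 give the optimal number of steps for every batch size:

$$\tilde\Theta\big((1+\sqrt\kappa/B)N_\epsilon\big).$$

For each fixed $p\ge2$, they show that the smallest batch size permitting $\tilde O(N_\epsilon)$ steps is $\tilde\Theta(\kappa^{(p-1)/2})$. Theorem 2 bounds adaptive oracle steps. It is not a lower bound on communication rounds.

**Remark 2.** Let $p=2$ and let $N_\epsilon$ be a large constant. Deterministic gradient-only methods then need $\Omega(\kappa)$ calls. Randomness reduces this to $\tilde O(\kappa^{2/3})$, and function values reduce it to $\tilde\Theta(\sqrt\kappa)$.

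## 6 Conclusion

With exact oracles, nonconvex-PL problems can be accelerated when there are at most three dual variables. Two dual variables already force polynomial dependence on $\kappa$, and the optimal exponent in that case is $1/2$.

Several gaps remain. For $p=3$ we only locate the randomized exponent in $[1/2,3/4]$. For randomized gradient-only methods with $p=2$ we only locate it in $[1/2,2/3]$. Theorem 3 gives $\Omega(\kappa)$ rather than $\Omega(\kappa N_\epsilon)$. Our upper bounds have constants that grow at least exponentially in $p$, and they do not cover stochastic oracles.

## A Appendix

### A.1 Proofs of the Upper Bounds

We use one rounding fact. Let $\phi$ be $4L$-smooth, and let $y$ lie in a cube of side $w$ and dimension at most $p$. Some vertex $v$ of the cube has $\langle\nabla\phi(y),v-y\rangle\ge0$, and therefore

$$\phi(v)\ge\phi(y)-2Lpw^2.\tag{3}$$

**Proof of Lemma 3.** By the minimality of $J$,

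$$\sum_{j\le J}\frac{2\delta_j}{r_j^2}\le\frac{\mu2^J}{72p(J+1)^2}\le2L.$$

So every $\psi_k$ is $4L$-smooth. Each $\mathcal B_k$ is a box whose sides are $r_k$, $2r_k$ or $3r_k$. Each batch thus involves at most $6^p$ cubes and $O(M^{p-1})$ points.

We claim that

$$\psi_k(y_k)>\max_{\partial\mathcal B_k}\psi_k.\tag{4}$$

For $k=0$, this holds because the penalty on the boundary is at least $2H$. Let $k\ge1$, and let $\Sigma$ be the union of the facets probed in iteration $k$. The choice of $M$ gives $2Lp(r_k/M)^2\le\delta_k/4$. By (3) and the selection rule,

$$\psi_{k-1}(y_k)\ge\psi_{k-1}(y_{k-1}),\qquad\psi_{k-1}(y_k)\ge\max_\Sigma\psi_{k-1}-\tfrac34\delta_k.$$

A point of $\partial\mathcal B_k$ lies either on $\partial\mathcal B_{k-1}$, or on $\Sigma$ at distance at least $r_k$ from $y_k$. The induction hypothesis covers the first case. In the second, the new penalty is at least $\delta_k$. This proves (4).

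Hence $\psi_J$ has a stationary point inside $\mathcal B_J$. There the penalty gradients have total norm at most $\sum_{j\le J}6\sqrt p\,\delta_j/r_j=g$. Also $2L\operatorname{diam}\mathcal B_J\le6\sqrt pLr_J\le g$. So $\|\nabla\psi(y_J)\|\le2g$, and PL bounds the gap by $H/2$.

Now let $p=2$ and allow only gradients. Trap needs values only up to a common constant in each batch, and $M$ may be increased. Join $y_{k-1}$ to a vertex of its cube, and divide this segment and every cube edge into $M$ pieces.

For a piece $[v,v']$, estimate $\psi(v')-\psi(v)$ by $\langle\nabla\psi(U),v'-v\rangle$, with $U$ uniform on the piece. The errors are independent, centered, and at most $4Lr_k^2/M^2$ in absolute value. Every grid point is joined to $y_{k-1}$ by $O(M)$ distinct pieces. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/J$ all accumulated errors are at most

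$$CLr_k^2M^{-3/2}\sqrt{\log(MJ/\delta)}.$$

Since $Lr_k^2/\delta_k\le C\kappa J^2$, some $M=\tilde O(\kappa^{2/3})$ makes this at most $\delta_k/16$. Computing each gradient to accuracy $c\delta_k/r_k$ adds at most $\delta_k/16$. ∎

**Proof of Lemma 4.** Each $\phi_k$ is $4L$-smooth and bounded above, and $\|\nabla\phi_k-\nabla\psi\|\le g/2$. By PL, $\|\nabla\phi_k\|\ge g/2$ wherever the gap of $\psi$ is at least $H/4$.

The set $V_k$ has radius at most $4(J+1)a_k/g+g/(2L)$. For $k\le J$ we have $g^2/(64pL)<a_k\le H$, so $|V_k|\le C(J\sqrt\kappa)^p$. The routine uses $O(JM)=\tilde O(\kappa^{p/4})$ values.

If $|V_k|\ge M$, the sample misses the $M$ highest points of $V_k$ with probability at most $\exp(-M^2/|V_k|)$. So with probability at least $1-\delta$, for all $k$,

$$\#\{v\in V_k:\phi_{k+1}(v)>\phi_{k+1}(y_{k+1})+2e\}<M.\tag{5}$$

Since $y_k$ was a candidate for $y_{k+1}$, we also have

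$$\phi_{k+1}(y_{k+1})+2e\ge\phi_k(y_k).\tag{6}$$

It suffices to show that, under (5), some evaluated point has gap at most $3H/8$. Suppose none does. We prove by downward induction that

$$\phi_k(z_k)\ge\phi_k(y_k)+a_k.\tag{7}$$

At $y_{J+1}$, some partial derivative of $\phi_{J+1}$ has absolute value at least $g/(2\sqrt p)$. One of the coordinate moves therefore gains at least $g^2/(32pL)\ge2a_{J+1}$. This gives (7) for $k=J+1$.

Assume (7) for $k+1$. The ascending gradient flow of $\phi_{k+1}$ from $z_{k+1}$ reaches a point of gap at most $H/4$ in finite time. Among the cells of $\mathcal L_k$ that it meets, choose a chain from the initial cell to a cell containing that point, with consecutive cells intersecting. By (3), each cell of the chain has a vertex with

$$\phi_{k+1}\ge\phi_{k+1}(y_{k+1})+\tfrac14a_k-\tfrac1{16}a_k.$$

Mark one such vertex in each cell. Expanding a marked vertex evaluates the next marked vertex.

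By (3) applied to $\psi$, the last cell also has a vertex of gap at most $3H/8$. So the last marked vertex is never expanded. It follows that, throughout the search, some marked vertex is evaluated and unexpanded. Every expanded point $v$ therefore satisfies

$$\phi_{k+1}(v)\ge\phi_{k+1}(y_{k+1})+\tfrac3{16}a_k-2e>\phi_{k+1}(y_{k+1})+2e.$$

By (5), one of the $M$ expanded points lies outside $V_k$. At that point, (6) gives

$$\phi_k(v)=\phi_{k+1}(v)+P(v-y_k)>\phi_k(y_k)+2a_k.$$

Since $2e\le a_k$, (7) follows. For $k=0$, (7) says that $z_0$ has gap at most zero, a contradiction. ∎

**Proof of Theorem 1.** Condition on the success of all subroutine calls. A union bound changes only logarithmic factors. We maintain

$$F(\bar x)-\inf F\le\Delta,\qquad F(\bar x)-f(\bar x,y)\le\Delta.$$

By Lemma 1, these bounds give $\|\nabla_xf(\bar x,y)\|^2\le12\kappa L\Delta$. Thus

$$\sup\psi-\psi(y)\le F(\bar x)-f(\bar x,y)+\frac{\|\nabla_xf(\bar x,y)\|^2}{2L}\le7\kappa\Delta.$$

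After line 2, smoothness gives $\|\nabla\psi(y)\|\le\sqrt{4LH}\le\epsilon/(20\kappa)$. The function $\Phi$ is $4\kappa L$-smooth, so Lemma 2 yields $\|\nabla\Phi(x^+)\|\le\epsilon/10$. Also $\|\nabla_yf(x^+,y)\|\le\epsilon/\kappa$, so the dual gap at $(x^+,y)$ is at most $\epsilon^2/L\le\Delta$.

If the distance test in line 4 holds, then $\|\nabla F(x^+)\|\le\epsilon/10+\epsilon/2$. Otherwise, strong convexity of $\Phi$ gives

$$F(x^+)\le F(\bar x)-L\|x^+-\bar x\|^2+\frac{\epsilon^2}{200L}\le F(\bar x)-\frac{\epsilon^2}{20L}.$$

So the invariants persist, and the test fails at most $20N_\epsilon$ times.

The inner gradient descent contracts distances by $2/3$ per iteration. All queried dual points lie within $\mathrm{poly}(\kappa,N_\epsilon,1/\delta)\sqrt{\Delta/L}$ of the current $y$, and $x(\cdot)$ is $1$-Lipschitz. All required relative accuracies are inverse polynomial in the same quantities. Each batch of evaluations therefore takes $\tilde O(1)$ steps and $\tilde O(D)$ rounds. Lemmas 3 and 4 now give the stated costs. ∎

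### A.2 Proof of Theorem 2

Both lower bounds use the following rescaling. Suppose an instance has parameters $L_0,\mu_0,\Delta_0$ and is hard at accuracy $\epsilon_0$. Replace $f$ by $(L\lambda^2/L_0)f(\cdot/\lambda)$, where $\lambda=\epsilon L_0/(\epsilon_0L)$. The new instance is hard at accuracy $\epsilon$. It satisfies Assumptions 2–4 provided that

$$L_0/\mu_0\le\kappa,\qquad L_0\Delta_0/\epsilon_0^2\le N_\epsilon.\tag{8}$$

Fix a smooth step function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\sigma'\le2$. Let $q=p-1$ and $n=2^J\ge8$.

**A random curve.** Consider all dyadic intervals $I=[l_I,l_I+|I|]\subset[0,n]$ of lengths $1,2,\dots,n/2$. Draw independent vectors $\xi_I$, uniform in the ball of radius $|I|/(8J)$ in $\mathbb R^q$. Put

$$\gamma(t)=\sum_I\xi_I\,\sigma\big((t-l_I)/|I|\big).$$

Then $\|\gamma'\|\le1/4$, $\|\gamma\|\le n/4$ and $\|\gamma''\|\le C$. The curve is zero for $t\le0$ and constant for $t\ge n$.

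A *probe* $(t,z)$ *hits* if $\|z-\gamma(t)\|\le2$. A hit reveals $\gamma(t)$ and $\gamma'(t)$, and a miss reveals only that it missed. We treat any $t>n$ as $t=n$.

**Lemma 5.** *A strategy with $B$ probes per step and $R\le cn/(J^3B^{1/q})$ steps obtains a hit at $t=n$ with probability at most $1/10$.*

*Proof.* We may assume the strategy is deterministic. The *frontier* is the largest $t$ of a hit so far, or $0$ if that is larger. For $|I|=k$, let $I^+=[l_I+k,l_I+4k]$, and let $N_I$ count the probes with $t\in I^+$. Call $I$ *skipped* if such a probe hits in a step that starts with the frontier at most $l_I$.

Fix all the vectors except $\xi_I$. Consider the run in which every probe with $t>l_I$ is declared a miss. This run does not depend on $\xi_I$. Its probes agree with the real ones up to and including the step in which the frontier passes $l_I$. Each of its probes in $I^+$ would hit with probability at most $\pi_k=(16J/k)^q$.

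Let $\eta>0$. If $I$ is skipped and $N_I\le\eta/\pi_k$, then one of the first $\lfloor\eta/\pi_k\rfloor$ of these probes hits. Hence

$$\Pr(I\text{ is skipped})\le\eta+\pi_k\,\mathbb EN_I/\eta.$$

Put $k_0=16JB^{1/q}$. An advance of the frontier by $\lambda>4k_0$ skips an interval that it contains, of length $k\in(\lambda/4,\lambda/2]$. We have $\sum_{|I|=k}N_I\le4RB$, and $kB\pi_k\le k_0$ for $k\ge k_0$. So the expected final frontier is at most

$$4k_0R+\sum_{k>k_0}4k\Big(\frac{\eta n}k+\frac{4RB\pi_k}\eta\Big)\le4k_0R+4\eta Jn+\frac{16JRk_0}\eta,$$

where the sum is over the dyadic lengths. For $\eta=1/(80J)$ and small $c$, this is at most $n/10$. Markov's inequality finishes the proof. ∎

**A family of PL valleys.** Write $y=n(s,\zeta)$ with $\zeta\in\mathbb R^q$. Define

$$\Gamma(s)=\frac{\gamma(n(s-2))}n,\qquad r(s)=1-\Big(1-\frac1n\Big)\sigma(s-1),\qquad w=\frac{\zeta-\Gamma(s)}{r(s)}.$$

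Let $b=\beta(\|w\|)$. Here $\beta(u)$ equals $1$ on $[0,1]$, $1-2(u-1)^2$ on $[1,\frac32]$, $2(2-u)^2$ on $[\frac32,2]$, and $0$ afterwards. Thus $\beta'^2=8\min\{\beta,1-\beta\}$. The support of $b$ is a funnel that narrows into a tube around the curve.

Let $Z=(\|\zeta\|-\frac12)_+^2$ and $\chi=\sigma(2s-6)$. Fix a smooth $\tau$ with $\tau(s)=s$ on $[-5,5]$, $0\le\tau'\le1$, $|\tau|\le6$ and $\tau''$ bounded. Put

$$h_{\gamma,\theta,\rho}(y)=s^2+Z+17\theta(1-b)+b\theta(\theta-2\tau(s))+\rho(1-b\chi).\tag{9}$$

Increasing $\theta$ moves the minimizer along the tube. The term with $\rho$ will hide the next primal direction.

**Lemma 6.** *Let $\theta\in[0,4]$ and $\rho\in[0,21]$, with $\theta=4$ whenever $\rho>0$. Then $h=h_{\gamma,\theta,\rho}$ has minimum $0$ and satisfies $\|\nabla_yh\|^2\ge ch/n^2$. The function $h-s^2-Z$ is bounded by $C$, $C$-Lipschitz and $C$-smooth in $(y,\theta,\rho)$.*

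*Proof.* Since $r\ge1/n$, the first and second derivatives of $b$ in $(s,\zeta)$ are $O(n)$ and $O(n^2)$. This gives the last claim.

Let $W=17-\theta+2\tau\ge1$. Then

$$h=(s^2-2\theta\tau+\theta^2)+Z+\theta W(1-b)+\rho(1-b\chi).$$

All four terms are nonnegative, and they vanish at $(s,\zeta)=(\theta,\Gamma(\theta))$.

Let $G=\|\nabla_{(s,\zeta)}h\|$. We have $\nabla_\zeta h=\nabla Z-(\theta W+\rho\chi)\nabla_\zeta b$. For $s\le2$, both terms point radially outward. For $s>2$, at most one is nonzero. So $G\ge2\sqrt Z+\theta|\beta'|$.

Next differentiate $h-Z$ along the vector $(1,\Gamma'+r'w)$ if $\|w\|\le2$, and along $(1,0)$ otherwise. This vector is bounded, and the derivative of $b$ along it is zero. The result is $\Lambda=2s-2\theta b\tau'-\rho b\chi'$. Since $\|\nabla Z\|=2\sqrt Z\le G$, we obtain

$$G^2\ge c\big(Z+\theta^2\min\{b,1-b\}+\Lambda^2\big).\tag{10}$$

It remains to show $h-Z\le CG^2$. If $|s|\ge5$, then $|\Lambda|\ge2|s|/5$ and $h-Z\le Cs^2$, which suffices. Let $|s|<5$. Now $h-Z\le C$, so a bound $G\ge c$ is enough. If $b<1$ and $s\le1$, then $Z\ge1/4$. We may therefore assume that $b=1$ or $s>1$.

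*Case 1: $\rho>0$ and $s\le7/2$.* Here $\theta=4$. If $b\ge15/16$, then $\Lambda\le-1/2$. If $b\le1/100$, then $s>1$ and $\Lambda\ge2-92b\ge1$. Otherwise the middle term in (10) is at least a constant.

*Case 2: $\rho=0$ or $s>7/2$.* Here $\Lambda=2(s-\theta b)$ and $h-Z\le\Lambda^2+C(1-b)$. This settles $b=1$, so let $s>1$. If $\theta b\le1/2$, then $\Lambda\ge1$. Otherwise $\theta\ge1/2$ and $b\ge1/8$, and the middle term in (10) is at least $(1-b)/32$. ∎

**The primal chain.** Let $x=(x_1,\dots,x_T)$ with $x_j\in\mathbb R^{d_0}$. Draw independent uniform unit vectors $u_j\in\mathbb R^{d_0}$ and independent curves $\gamma_j$. Fix a smooth nondecreasing $\Pi:\mathbb R\to[0,21]$ with bounded derivatives and $\Pi'\ge3$ on $[-1,4]$. Put $a_0=4$ and

$$\nu_j=\sqrt{1+\|x_j\|^2},\qquad a_j=\langle u_j,x_j\rangle-\frac{\nu_j}2,\qquad F(x)=\sum_{j=1}^T\big[\nu_j-\sigma(a_{j-1}-3)\Pi(a_j)\big].$$

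The Hessian of $F$ is block tridiagonal with bounded blocks, and $F(0)-\inf F\le21T$.

**Lemma 7.** *If $\|\nabla F(x)\|\le1/10$, then $a_T>4$.*

*Proof.* Let $v=x_j/\nu_j$, so that $\|v\|<1$. Then

$$\nabla_{x_j}F=(1+\lambda/2)v-\lambda u_j\quad\text{for some }\lambda\ge\sigma(a_{j-1}-3)\Pi'(a_j)\ge0.$$

The gradient bound forces $\lambda\le2.2$. It also places $v$ within $0.1$ of a nonnegative multiple of $u_j$. Hence $a_j\ge\nu_j(\|v\|-0.7)$. If $\|v\|<0.7$, then $\nu_j=(1-\|v\|^2)^{-1/2}<1.41$. So $a_j\ge-1$ in every case. If $a_{j-1}\ge4$ and $a_j\le4$, we would have $\lambda\ge3$. Induction on $j$ proves the claim. ∎

Let $S_j=\sum_{l\ge j}(a_l)_+^2$, and define

$$\theta_j=4\sigma(a_{j-1}-2)\big(1-\sigma(S_j-1)\big),\qquad\rho_j=\sigma(a_{j-1}-3)\big(1-\sigma(S_j)\big)\big(21-\Pi(a_j)\big),$$

$$f(x,y)=F(x)-s^2-Z-\sum_{j=1}^T\big(h_{\gamma_j,\theta_j,\rho_j}(y)-s^2-Z\big).$$

The $j$th summand is supported in $\{a_{j-1}\ge2,\ S_j\le2\}$, and these closed sets are pairwise disjoint. Where $S_j\le2$, the first and second derivatives of $S_j$ are bounded. Also, $\rho_j>0$ implies $\theta_j=4$. By Lemma 6, $f$ is $C$-smooth and $(c/n^2)$-PL, its value function is $F$, and its initial dual gap is at most $C$.

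**The information bound.** Obtain $f_j$ from $f$ by replacing $(a_l)_+$, $\sigma(a_l-2)$ and $\sigma(a_l-3)$ by zero for all $l\ge j$. Then $f_j=f$ near every point at which $a_l<0$ for all $l\ge j$. The function $f_j$ does not involve $u_l$ or $\gamma_l$ for $l>j$. Writing $b_j$ for the function $b$ built from $\gamma_j$, its terms containing $u_j$ sum to

$$-21\sigma(a_{j-1}-3)+\rho_jb_j\chi.$$

View a call at $y=(2n+t,z)$ as the probe $(t,z)$ of $\gamma_j$. The answer of $f_j$ depends on $\gamma_j$ only through the result of this probe. It depends on $u_j$ only if the probe hits with $t\ge n$.

Consider an idealized run in stages. Stage $j$ answers calls with $f_j$ and ends after the first step containing such a hit. Let $R=\lfloor cn/(J^3B^{1/q})\rfloor$. Since $\gamma_j$ is independent of all earlier stages, Lemma 5 shows that stage $j$ ends within $R$ steps with probability at most $1/10$. To finish all stages in fewer than $T(R+1)/2$ steps, more than half must be this short. By Markov's inequality, that has probability at most $1/5$.

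In the idealized run, all query points through stage $l$ are chosen without dependence on $u_l$. So is the output, if stage $l$ has not ended. For a fixed point, concentration on the sphere gives $\Pr(a_l\ge0)\le e^{-d_0/8}$. For large $d_0$, the union of these events over all $l$ and all such points has probability at most $1/20$.

Thus, with probability at least $3/4$, the real and idealized runs agree and the output has $a_T<0$. By Lemma 7, $\|\nabla F(\hat x)\|>1/10$. Averaging gives a fixed instance with this failure probability. Taking $n\asymp\sqrt\kappa$ and $T\asymp N_\epsilon$ subject to (8) proves Theorem 2. ∎

### A.3 Proof of Theorem 3

It suffices to treat $p=2$, since additional dual coordinates can enter through a concave quadratic. We answer all calls using a function that has no dual stationary point. We then construct a PL instance with the same gradients at all queried points.

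Let $K$ be a large power of two, and let $\eta<1/8$ be a small absolute constant. In this subsection, write $y=(t,z)$, $\omega=\sqrt{1+t^2}$ and $s=z/\omega$. On $|s|\le3$ we have $\|\nabla s\|\le C/\omega$ and $\|\nabla^2s\|\le C/\omega^2$.

Define even functions $\Psi,H$ by $\Psi(0)=H(0)=0$ and, for $u\ge0$,

$$\Psi'(u)=\min\{(4u-1)_+,\,2u\},\qquad H'(u)=\min\{Ku,\,1,\,(2-u)_+\}.$$

Put $\ell(y)=t\omega+\omega^2\Psi(s)$. Since $\Psi(s)=s^2-1/8$ for $|s|\ge1/2$, the function $\ell$ is $C$-smooth. Fix a smooth $\rho_0$ that equals the identity on $[-\frac12,\frac12]$ and is locally constant outside $[-1,1]$.

Run the algorithm for $Q\le\eta K/200$ calls on the gradients of

$$f_0(x,y)=\eta\big[\cos(\sqrt Kx)+\rho_0(s)\sin(\sqrt Kx)\big]-\ell(y).$$

Let $y_i$ be its dual query points, $s_i=s(y_i)$, and $\hat x$ its output.

**Choosing a valley.** There is $a\in[0,1/10]$ such that

$$\#\{i:|s_i-a|\le r\}\le\eta Kr\quad\text{for all }r>0,\tag{11}$$

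$$|a\cos(\sqrt K\hat x)-\sin(\sqrt K\hat x)|>1/200.\tag{12}$$

Indeed, by the Vitali covering lemma, (11) fails on a set of measure at most $10Q/(\eta K)\le1/20$. If (12) fails for some $a\in[0,1/10]$, then $|\cos(\sqrt K\hat x)|\ge1/2$. So (12) fails on a set of measure at most $1/50$.

Put $\zeta=s-a$ and

$$v(y)=2\omega^2-t\omega+\omega^2H(\zeta)\in[\omega^2,5\omega^2].$$

Let $\zeta_i=s_i-a$ and $u_i=\ln v(y_i)$. By (11), every $|\zeta_i|$ exceeds $8/K$.

**Lemma 8.** *There is a $CK$-smooth function $A(\zeta,u)$ such that:*

1. *$\nabla A(\zeta_i,u_i)=0$ for all $i$;*
2. *$A=u$ for $|\zeta|\le4/K$, and $|A-u|\le4\eta\min\{|\zeta|,1\}$ everywhere;*
3. *$0\le\partial_uA\le1$ and $|\partial_\zeta A|\le12\eta$, with $\partial_\zeta A=0$ for $|\zeta|\ge1$.*

*Proof.* For finite $S\subset\mathbb R$, let $e_S(u)=\min\{1,K\operatorname{dist}(u,S)\}$, with $e_\emptyset=1$. This function is $K$-Lipschitz, vanishes on $S$, and satisfies $\int(1-e_S)\le|S|/K$.

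Let $r_k=2^{k+2}/K$ for $0\le k\le k^*$, where $r_{k^*}=1$. Put $S_k=\{u_i:|\zeta_i|\le2r_k\}$ for $k<k^*$, and let $S_{k^*}$ contain all the $u_i$. Define $A_k(u)=\int_0^ue_{S_k}$. Then $A_0(u)=u$ and $|A_k(u)-u|\le2\eta r_k$.

Let $Z_k$ consist of $r_k$, $r_{k+1}$ and the numbers $|\zeta_i|$ between them. By (11), $\int_{r_k}^{r_{k+1}}e_{Z_k}\ge r_k-2\eta r_k-1/K\ge r_k/2$. Define

$$\chi_k(r)=\int_{r_k}^re_{Z_k}\Big/\int_{r_k}^{r_{k+1}}e_{Z_k}.$$

Its derivative vanishes on $Z_k$, is at most $2/r_k$, and is $(2K/r_k)$-Lipschitz.

For $r_k\le|\zeta|\le r_{k+1}$, set

$$A(\zeta,u)=(1-\chi_k(|\zeta|))A_k(u)+\chi_k(|\zeta|)A_{k+1}(u).$$

Use $A_0$ for $|\zeta|\le r_0$ and $A_{k^*}$ for $|\zeta|\ge1$. The pieces agree to first order at their boundaries. The stated properties follow from the bounds above and $|A_{k+1}-A_k|\le6\eta r_k$. ∎

Define

$$h(y)=\ell(y)+e^{A(\zeta,\ln v)},\qquad\rho(s)=a+(\rho_0(s)-a)\,\sigma(K|\zeta|-1),$$

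$$f(x,y)=\eta\big[\cos(\sqrt Kx)+\rho(s)\sin(\sqrt Kx)\big]-h(y).$$

At every queried point, $\nabla f=\nabla f_0$. So the algorithm also outputs $\hat x$ on $f$. We have $e^A\le C\omega^2$, $\|\nabla\ln v\|\le C/\omega$ and $\|\nabla^2\ln v\|\le CK/\omega^2$ almost everywhere. The chain rule then shows that $f$ is $CK$-smooth.

**The value function.** For $|\zeta|\le1/K$, we have $\rho=a$ and

$$h=2+2t^2+\tfrac K2(z-a\omega)^2.\tag{13}$$

For $|\zeta|>1/K$, we have $H(\zeta)\ge\frac12\min\{|\zeta|,1\}$. Hence $|e^A-v|+\eta|\rho-a|\le C\eta\,\omega^2H$ there. Since $\ell+v=\omega^2(2+\Psi+H)$, for small $\eta$ the maximum of $f(x,\cdot)$ is attained at $(0,a)$, and

$$F(x)=\eta\big[\cos(\sqrt Kx)+a\sin(\sqrt Kx)\big]-2,\qquad F-f\le C\omega^2(1+s^2).\tag{14}$$

**The PL condition.** In the region of (13), $\partial_zh=K(z-a\omega)$ and $\partial_th+a\omega'\partial_zh=4t$. This gives PL there with an absolute constant.

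Let $|\zeta|>1/K$. By Lemma 8,

$$-\nabla_yf=X+E,\qquad X=\nabla\ell+\alpha\nabla v,\qquad\alpha=\frac{e^A\partial_uA}{v}\in[0,2],\qquad\|E\|\le C\eta\omega.$$

The $z$-component of $X$ is $\omega(\Psi'(s)+\alpha H'(\zeta))$. Because $0\le a<1/4$, these two terms never have opposite signs. If $|s|\ge1/2$, then $\|X\|\ge2\omega|s|$.

If $|s|<1/2$, then $|H'(\zeta)|=1$ and $\Psi\le|\Psi'|$. Moreover, $\partial_t\ell=\omega+t^2/\omega+t(2\Psi-s\Psi')$ and $|\partial_tv|\le C\omega$. With $\lambda=|\Psi'|+\alpha$, we get

$$|X_z|=\omega\lambda,\qquad X_t\ge\omega(1-C\lambda).$$

In both cases $\|X\|\ge c\omega(1+|s|)$, with $c$ independent of $\eta$. For small $\eta$, half of this bound survives the error $E$. Together with (14), this proves PL with an absolute constant.

The instance has $L_0\le CK$, $\mu_0\ge c$ and $\Delta_0\le C$. By (12) and (14), $|F'(\hat x)|>\eta\sqrt K/200$. Taking $K\asymp\kappa$ and rescaling as in (8) proves Theorem 3. ∎
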